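# Is Weak Cross-sectional Dependence Made of Weak Factors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong cross-sectional dependence amounts to a factor structure. We ask whether weak dependence likewise amounts to a structure of weak factors, or to a spatial process with summable weights. It does not, and we measure the gap. Let each of $N$ units have correlation $\pm\rho$ with its $d$ neighbours in a random regular network, and none with any other unit. This dependence is weak in all the usual norms. Yet for $\rho>1/d$ every factor representation has a factor that loads on at least $N^{\theta/(1-\theta)-o(1)}$ units, where $1/\rho=(d-1)^\theta+(d-1)^{1-\theta}$ and $\theta<1/2$. The exponent is exact, and it tends to one as $\rho$ approaches its largest admissible value. It also governs the best spatial weights. We find the exponent for approximate representations, give nearly matching bounds for general correlation matrices, and show that a single cross-section reveals the phenomenon.

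## 1 Introduction

The panel data literature has two ways of saying that errors are only mildly dependent across units. One bounds a norm of their $N\times N$ covariance matrix $\Omega$. The other builds them from uncorrelated shocks of limited reach. Examples of the second kind are spatial processes with bounded row and column sums (Kelejian and Prucha, 2007; Pesaran and Tosetti, 2011) and factors with absolutely summable loadings (Chudik et al., 2011).

Basak and Das (2018) compare four norms and show, in their Proposition 1, that strong dependence is equivalent to a factor structure. Their Remark 1 suggests that bounded eigenvalues correspond in the same way to factors with absolutely summable loadings. This raises a question. If $\Omega$ is weakly dependent under all four norms, how far must the shocks that generate it reach? We show that the answer can be a power of $N$, and we determine that power on random networks.

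The closest earlier work lies outside econometrics.

- Boman et al. (2005) introduced the factor width of a matrix and characterized width two.
- Bandeira et al. (2024) found a matrix for which every factor representation has an $\ell_1$ cost $c\sqrt N$ times its entrywise $\ell_1$ norm. That matrix is dense. As a correlation matrix it has row sums of order $\sqrt N$.
- On sparse graphs, kernels that decay geometrically with distance were used by Schoenebeck et al. (2007). Charikar et al. (2009) showed, in effect, that such kernels are nearly positive definite on all sets of size $N^c$, for a small $c$.
- A recent preprint (arXiv:2612.34631) applies these kernels to factor width on Ramanujan graphs, using sets smaller than the girth.
- O'Donnell and Schramm (2019) proved polynomial bounds in the opposite direction for linear programming hierarchies. See also Hopkins et al. (2020).

We take the geometric kernel from this literature. These works do not identify the exponent, and our contribution is a pair of bounds that meet.

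Section 2 defines the reach of a factor structure and constructs factors of small reach. Section 3 states the main results and Section 4 concludes. The proofs of the theorems follow the references.

## 2 Defining the Reach of a Factor Structure

Consider $y_{it}=\mu_i+x_{it}'\beta+\varepsilon_{it}$, with $E(\varepsilon_{.t})=0$ and $E(\varepsilon_{.t}\varepsilon_{.t}')=\Omega$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. For vectors, $\|x\|_0$ counts the nonzero entries.

A factor representation is an identity $\Omega=\Lambda\Lambda'$, where $\Lambda=[\lambda_1,\ldots,\lambda_m]$ has any finite number of columns. An idiosyncratic error is a factor with one nonzero loading. The following infima run over all representations.

**Factor width:** $w(\Omega)=\inf\max_j\|\lambda_j\|_0$.

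**Spatial reach:** $\kappa(\Omega)=\inf\|\Lambda\|_1\|\Lambda\|_\infty$.

**Average reach:** $\gamma(\Omega)=\inf N^{-1}\sum_j\|\lambda_j\|_1^2$.

Clearly $\gamma\le\kappa$. For each $\phi\in\{w,\kappa,\gamma\}$ and $\tau>0$, let $\phi_\tau(\Omega)$ be the infimum of $\phi(\tilde\Omega)$ over covariance matrices with $\|\tilde\Omega-\Omega\|\le N^{-\tau}$. Put $\phi_\infty=\phi$.

*Example 1:* Block diagonal matrices with bounded blocks have bounded $w$. So do matrices of bounded bandwidth, by the Cholesky decomposition.

*Example 2:* A spatial process $\varepsilon_{.t}=Ru_{.t}$, with standardized uncorrelated shocks and bounded $\|R\|_1$ and $\|R\|_\infty$, has bounded $\kappa$.

*Example 3:* A model with $O(N)$ factors, whose loadings are uniformly absolutely summable, has bounded $\gamma$. The count matters, since any factor can be split into many small copies.

*Example 4:* If $\sum_{j\ne i}|\omega_{ij}|\le\omega_{ii}$ for all $i$, then $w\le2$. Give each pair of units its own factor, and complete the diagonal with idiosyncratic errors.

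The first proposition rests on Maurey's sampling argument (Pisier, 1981).

*Proposition 1:* *(a) Let $s\ge2$ be an integer. If $x'Qx\ge0$ whenever $\|x\|_0\le s$, then $x'Qx\ge-\max_iQ_{ii}\,\|x\|_1^2/(s-1)$ for every $x$.*

*(b) For $\eta>0$, $w(\Lambda\Lambda'+\eta I)\le2+\|\Lambda\|_1\|\Lambda\|_\infty/\eta$.*

Proof: Draw $i$ with probability $|x_i|/\|x\|_1$, and form the $i$-th unit vector times $\|x\|_1\operatorname{sign}(x_i)$. Let $\tilde x$ be the average of $s$ independent draws. Then $\|\tilde x\|_0\le s$ and
$$\frac{s}{s-1}E(\tilde x\tilde x')=xx'+\frac{\|x\|_1}{s-1}\operatorname{diag}(|x_i|).$$
Taking the trace against $Q$ gives (a). Summing over the columns of $\Lambda$ gives a representation of $\Lambda\Lambda'+\Delta$ of width at most $s$, where $\Delta$ is diagonal with entries at most $\|\Lambda\|_1\|\Lambda\|_\infty/(s-1)$. Choose $s$ so that this is at most $\eta$, and (b) follows. ∎

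### 2.1 Constructing Factors of Small Reach

*Proposition 2:* *Let $W$ be symmetric with $\|W\|_1$ bounded. Let $u$ be a fixed polynomial with $u(1)=1$, $u'(1)>0$ and $u(x)\ge1+u'(1)(x-1)$ for all real $x$. Suppose that $\|u(W)\|_1\le a$ and $\|u(W)\|\le b$, for constants $0<b<1<a$. Then*
$$\frac{\log\kappa_\tau(I-W)}{\log N}\le\min\left\{\frac{\log a}{\log(a/b^2)},\ \frac{\tau\log a}{\log(1/b)}\right\}+o(1).$$

Proof: The nonnegative polynomial $u(x)-1-u'(1)(x-1)$ is a sum of two squares $p_1^2+p_2^2$. With $X=u(W)$ this gives
$$u'(1)(I-W)=p_1(W)^2+p_2(W)^2+I-X.$$
For each integer $r\ge2$, expansion shows that
$$I-X=\tfrac12(I-X)^2+\sum_{k=0}^{r-2}\frac{r-1-k}{2r}\,(X^k-X^{k+2})^2+\frac{I-X^{2r}}{2r}.$$
Form $\Lambda$ by placing side by side the symmetric matrices that are squared in these identities, with their weights, and the square root of the last term.

All blocks but the last have row and column sums $O(a^r)$. Also $(I-X^{2r})^{1/2}$ is within $b^{2r}$ of $I$ in spectral norm, so its row and column sums are at most $1+\sqrt Nb^{2r}$. Hence
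$$\kappa(I-W)\le Cr\,(a^r+\sqrt Nb^{2r})^2.$$
The choice $r=\lceil\log N/\{2\log(a/b^2)\}\rceil$ gives the first bound. For the second, omit $X^{2r}$ and take $r=\lceil\tau\log N/\{2\log(1/b)\}\rceil$. ∎

## 3 Weak Dependence without Weak Factors

### 3.1 Errors on a Random Network

Fix $d\ge3$ and put $q=d-1$. Let $G$ be a uniformly random simple $d$-regular graph on $N$ vertices, with $dN$ even. Give its edges independent uniform signs. We consider $\Omega=I+\rho A$ in two models.

**Model A:** $A$ is the signed adjacency matrix of $G$.

**Model B:** Write the signed adjacency matrix as $A^+-A^-$, where $A^\pm$ record the positive and negative edges, and take
$$A=\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}.$$
This is an ordinary $d$-regular network on $2N$ units, so no correlation is negative.

We write "whp" for "with probability tending to one". In both models, whp,
$$\text{every eigenvalue of }A\text{ equals }d\text{ or has modulus at most }2\sqrt q+o(1).\tag{1}$$
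For the unsigned graph $G$ this is the theorem of Friedman (2008). For the signed graph, Mohanty et al. (2020) prove $\|A\|\le2\sqrt q+o(1)$ whp, provided that every ball of some radius $\gg(\log\log N)^2$ contains at most one cycle. Lemma 1 below implies that condition. The spectrum in Model B is the union of these two spectra.

Thus for $0<\rho<1/(2\sqrt q)$, $\Omega$ is whp a correlation matrix with bounded row sums and with eigenvalues bounded away from zero. It is weakly dependent under all four norms of Basak and Das (2018). For $\rho\le1/d$, Example 4 gives $w\le2$. The following theorem covers the remaining range.

**Theorem 1:** *Let $1/d<\rho<1/(2\sqrt q)$, and define $\theta\in(0,1/2)$ by*
$$1/\rho=q^\theta+q^{1-\theta}.$$
*In both models, for each $\phi\in\{w,\kappa,\gamma\}$ and each $\tau\in(0,\infty]$,*
$$\frac{\log\phi_\tau(\Omega)}{\log N}\ \longrightarrow\ \min\left\{\frac{\theta}{1-\theta},\ \frac{2\tau\theta}{1-2\theta}\right\}\quad\text{in probability.}$$
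*In particular, $w$, $\kappa$ and $\gamma$ all equal $N^{\theta/(1-\theta)+o(1)}$ whp.*

**Remark 1:** With three neighbours, the exponent is about $0.42$ at $\rho=0.35$ and tends to one as $\rho\uparrow1/\sqrt8$. With $d=101$ and $\rho=0.04$ in Model A, the eigenvalues lie asymptotically in $[0.2,1.8]$, and the exponent is $\log5/\log20\approx0.54$.

**Remark 2:** These errors belong to none of the classes in Examples 1–3. A representation with uniformly absolutely summable loadings needs at least $N^{1+\theta/(1-\theta)-o(1)}$ factors. The suggestion in Remark 1 of Basak and Das (2018) therefore fails if it is read as allowing $O(N)$ factors.

**Remark 3:** An error that is a fixed constant in spectral norm can be achieved with bounded reach, by holding $r$ fixed in Proposition 2. Theorem 1 gives the price of polynomial accuracy. From $\tau=(1-2\theta)/(2-2\theta)$ onward, an approximate representation has the same exponent as an exact one.

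### 3.2 General Weak Dependence

Let $\mathcal C_N(K,\sigma)$ be the set of $N\times N$ correlation matrices with $\max_i\sum_{j\ne i}|\omega_{ij}|\le K$ and $\|\Omega-I\|\le\sigma$. For $K\le1$, all its members have width at most two.

**Theorem 2:** *Fix $K>1$ and $0<\sigma<1$. For each $\phi\in\{w,\kappa,\gamma\}$ and all large $N$,*
$$N^{\log K/\log(4K/\sigma^2)}\ \le\ \sup_{\Omega\in\mathcal C_N(K,\sigma)}\phi(\Omega)\ \le\ N^{\log K/\log(K/\sigma^2)+o(1)}.$$

So $K=1$ is a threshold. Above it, no eigenvalue bound $\sigma>0$, however small, prevents polynomial reach.

### 3.3 Detection from a Single Cross-section

One might suspect that the distinction is invisible in data. When the network is known, one vector of errors suffices to detect it.

**Theorem 3:** *Consider Model A with $\rho$ as in Theorem 1, and fix $0<\alpha<\theta/(1-\theta)$. Whp there is a symmetric matrix $Q$, built from the signed network, with the following property. For $\varepsilon\sim N(0,\tilde\Omega)$, the probability that $\varepsilon'Q\varepsilon<-N/2$*

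*(a) tends to zero whenever $\gamma(\tilde\Omega)+\|\tilde\Omega\|^2=o(N^\alpha)$;*

*(b) tends to one when $\tilde\Omega=\Omega$.*

The null hypothesis in (a) includes every Gaussian spatial process with summable weights, whatever its weight matrix.

## 4 Conclusions

Bounding the norms of a covariance matrix is strictly more general than generating it from weak factors or summable spatial weights. This remains true when each unit is correlated with only three others. On random regular networks the necessary reach is an explicit power of $N$, and the difference is statistically detectable.

Three questions remain. We have not determined the $N^{o(1)}$ factors. The two exponents in Theorem 2 differ by the constant $4$ inside a logarithm. Finally, we have not treated the unsigned graph $G$ itself, as opposed to its double cover in Model B.

---

## PROOF OF THEOREM 1

Put $n=\log_qN$. Constants $C$ do not depend on $N$. A *walk* is non-backtracking unless stated otherwise, and its sign is the product of its edge signs.

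For a signed graph $F$, let $A_j(F)_{uv}$ be the sum of the signs of the walks of length $j$ from $u$ to $v$. A bar means that all signs are replaced by $+1$. A vertex set also denotes the subgraph it induces. If $D$ is the diagonal matrix of degrees, the standard recurrence for these matrices reads
$$\{I-zA_1+z^2(D-I)\}\sum_{j\ge0}z^jA_j=(1-z^2)I.\tag{2}$$

### Part A: Upper bound

Let $U_m$ be the Chebyshev polynomial of the second kind. Apply Proposition 2 to $W=-\rho A$ and
$$u(x)=\left[\frac{(x+\rho d)\,U_m\{x/(2\rho\sqrt q)\}}{(1+\rho d)\,U_m\{1/(2\rho\sqrt q)\}}\right]^2.$$
This polynomial is nonnegative, and all its roots are real and less than one. It is convex to the right of its largest root. To the left of that root, its tangent at $1$ is nonpositive. So it lies above that tangent everywhere.

For a $d$-regular signed graph, (2) gives $q^{m/2}U_m\{A/(2\sqrt q)\}=A_m+A_{m-2}+\cdots$, whose row sums are at most $2q^m$. Also $U_m\{1/(2\rho\sqrt q)\}\ge q^{(1/2-\theta)m}$, and $|U_m|\le m+1$ on $[-1,1]$. Since $u(-\rho d)=0$, (1) shows that for fixed large $m$ we may whp take
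$$a=16q^{2\theta m},\qquad b=4(m+2)^2q^{-(1-2\theta)m}.$$
Letting $m\to\infty$ gives the stated upper bound for $\kappa_\tau$, and hence for $\gamma_\tau$.

For $w_\tau$, write $\Omega=(1-\eta)\{I+\rho A/(1-\eta)\}+\eta I$. Apply the bound just proved with $\rho/(1-\eta)$ in place of $\rho$, use Proposition 1(b), and let $\eta\downarrow0$.

### Part B: Lower bound

The main step is to find a kernel that is nearly positive on all small sets.

*Proposition 3:* *Fix $0<\vartheta<1/2$, $0<c<1/(1-\vartheta)$ and $0<\alpha<c\vartheta$. Put $t=q^{-\vartheta}$ and $L=\lfloor cn\rfloor$. Whp, deleting $o(N)$ edges from $G$ leaves a graph $G_0$, with girth tending to infinity, for which*
$$M=\sum_{j=0}^Lt^jA_j(G_0)$$
*has the following properties.*

*(i) $x'Mx\ge-o(1)\|x\|^2$, uniformly over $\|x\|_0\le N^\alpha$.*

*(ii) $\|M\|\le N^{(1/2-\vartheta)c+o(1)}$.*

*(iii) The entries of $M$ are bounded. For each fixed $j$, if a path of length $j$ and sign $\xi$ joins $u$ and $v$ in $G_0$, then $M_{uv}=\xi t^j+o(1)$, uniformly.*

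We prove this in Part C, and first deduce the lower bound.

Consider Model A. Apply Proposition 3 to the reversed signs, whose adjacency matrix is $\hat A=-A$. Take any $\vartheta<\theta$. Then $\zeta=qt+1/t$ exceeds $1/\rho$.

Let $m_k$ be the sum of $t^{\operatorname{dist}(\text{root},\,\text{end})}$ over all walks of length $k$ from the root of the infinite $d$-regular tree, with backtracking allowed. For all but $o(N)$ vertices, the ball of radius $k$ in $G$ is a tree contained in $G_0$. So (iii) gives
$$N^{-1}\operatorname{tr}(M\hat A^k)\to m_k.$$

Conditioning on the last step shows that $m_{k+1}=\zeta m_k-(1/t-t)o_k$, where $o_k\le(2\sqrt q)^k$ counts the walks that end at the root. Moreover, $m_k/\zeta^k$ is at least the probability that a simple random walk on the integers, with upward probability $qt/\zeta>1/2$, never goes below zero. That probability is positive, and $\zeta>2\sqrt q$. Hence $m_{k+1}/m_k\to\zeta$, and we can fix $k$ with $\rho m_{2k+1}>m_{2k}$.

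For a small fixed $\eta>0$, put $Q=\hat A^k(M+\eta I)\hat A^k$. Since $\Omega=I-\rho\hat A$, a constant rescaling of $Q$ gives $\operatorname{tr}(Q\Omega)\le-N$. By (i), $x'Qx\ge0$ whenever $\|x\|_0\le N^\alpha/d^k$. The diagonal of $Q$ is bounded by (iii), so Proposition 1(a) applies. We obtain, for every covariance matrix $\tilde\Omega$,
$$\operatorname{tr}(Q\Omega)\le-N,\qquad\operatorname{tr}(Q\tilde\Omega)\ge-CN^{1-\alpha}\gamma(\tilde\Omega),\qquad\|Q\|\le N^{(1/2-\vartheta)c+o(1)}.\tag{3}$$

Suppose that $(1/2-\vartheta)c<\tau$ and $\|\tilde\Omega-\Omega\|\le N^{-\tau}$. Then $\operatorname{tr}(Q\tilde\Omega)\le-N+o(N)$. This forces $\gamma(\tilde\Omega)\ge N^\alpha/C$ and $w(\tilde\Omega)>N^\alpha/d^k$. Now let
$$\alpha\uparrow c\vartheta,\qquad c\uparrow\min\left\{\frac1{1-\vartheta},\frac{2\tau}{1-2\vartheta}\right\},\qquad\vartheta\uparrow\theta.$$
This proves the lower bound for $\gamma_\tau$ and $w_\tau$, and hence for $\kappa_\tau$.

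For Model B, let $J=[I,\,-I]/\sqrt2$. The matrix $J\Omega J'$ is that of Model A. Multiplication by $J$ increases neither supports, nor $\ell_1$ norms, nor approximation errors. So the lower bounds carry over.

### Part C: Proof of Proposition 3

We enlarge the support of $x$ to a set $H$ that no short walk leaves and re-enters. The random signs make the walks that leave $H$ negligible. A deterministic argument then handles the walks inside $H$.

Since $(1-2\vartheta)c<1-c\vartheta<1-\alpha$, we can fix $l$ and $\epsilon\in(0,0.1)$ with
$$(1-2\vartheta)c<l<1-\alpha,\qquad1-\epsilon>\max\{l,(1-\vartheta)c\}.$$
Put $\ell=\lfloor l\,n\rfloor$ and $g=\lfloor(1-\epsilon)n\rfloor$. Then $t\sqrt q>1$, $L<2n$, and for some $\delta_0>0$,
$$t^Lq^{(L-\ell)/2}+t^Lq^{L-g}=O(N^{-\delta_0}).\tag{4}$$

**Lemma 1:** *Fix $\beta,b>0$ with $\beta+b<1$. Whp every subgraph of $G$ with $v$ vertices and $e\le N^\beta$ edges satisfies $e-v\le e/(bn)$.*

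Proof: We may work in the pairing model, which is simple with probability bounded away from zero and is then uniform (Bollobás, 1980). Removing vertices of degree at most one preserves a violation. So assume that all degrees are at least two, and that $k=e-v\ge1$ and $e<kbn$.

Choose the vertices, two half-edges at each, $2k$ further half-edges, and a pairing. The expected number of such subgraphs is at most
$$\frac{N^v}{v!}\binom d2^v\binom{dv}{2k}\frac{2^e\,e!}{(dN-2e)^e}\le q^v\binom{dv}{2k}\Big(\frac{2e}{dN}\Big)^k\Big(1-\frac{2e}{dN}\Big)^{-e}\le\big(CN^{b+\beta-1}\log^2N\big)^k.$$
The sum over $k\ge1$ and $v<kbn$ tends to zero. ∎

The expected number of cycles of length at most $g$ is $O(q^g)=o(N)$. Delete one edge from each, without looking at the signs, and call the result $G_0$. Its girth exceeds $g$, so its walks of length at most $g$ are paths.

An *excursion* from a vertex set $H$ is a walk of length at least two whose ends lie in $H$ and whose other vertices do not. An *approach* to $H$ is a walk that meets $H$ only at its last vertex. The next lemma is a closure argument of the kind used by Barak et al. (2015).

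**Lemma 2:** *Whp the following hold, for a constant $K_0\ge1$.*

*(a) Any two vertices of $G_0$ are joined by at most $K_0$ walks of length at most $g$, and hence by at most $Cq^{j-g}$ walks of length $j>g$.*

*(b) Let $F$ be a subgraph of $G_0$, and let $S$ be a set of at most $N^\alpha$ of its vertices. There is a vertex set $H\supset S$ in $F$ with $|H|\le C|S|\log N$ and two properties in $F$. Every excursion from $H$ is longer than $\ell$. Every vertex starts at most $K_0$ approaches to $H$ of length at most $\ell$.*

Proof: Consider paths from a vertex $u\notin H$ that are approaches to $H$. Add them one at a time to a graph with vertex set $H$, and call a path useful if it brings a new edge. The first path leaves $e-v$ unchanged, and each later useful path raises it by at least one. If the total rise is $k$, there are at most $2^k$ paths. Indeed, after contracting $H$ to a point, each path differs from the first by an element of a cycle space of dimension $k$.

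For (a), take $H$ to be a single vertex. After $m$ useful paths of length at most $g$, we have $e-v\ge m-2$ and $e\le mg$. Lemma 1 with $b=1-\epsilon/2$ shows that $m$ cannot pass $4/\epsilon$. It then also bounds $e-v$ for the union of all the paths.

For (b), fix $l<l'<b$ and $\beta>\alpha$ with $\beta+b<1$, and an integer $k$ with $k-1\ge kl/l'$. Start from the edgeless graph on $S$, and define
$$\pi=e-v-e/(l'n).$$
As long as it is possible, add between $1$ and $k\ell$ edges of $F$, with their endpoints, without decreasing $\pi$.

Throughout, $\pi\ge-|S|$. While $e\le N^\beta$, Lemma 1 gives $\pi\le-(1/l'-1/b)e/n$. So $e$ never exceeds $C|S|n$, and the process stops. Let $H$ be the final vertex set.

An excursion of length at most $\ell$ could still be added, so there is none. The same is true of $k$ useful approaches of length at most $\ell$ from one vertex. The union of all such approaches from one vertex therefore has fewer than $k\ell$ edges. Since it cannot be added either, it raises $e-v$ by less than $k$. So there are at most $2^k$ approaches. ∎

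From now on $G$ is fixed and satisfies these lemmas, and only the signs are random.

Index matrices by the directed edges of $G_0$. Let $B_{ff'}=1$ if $f'$ starts where $f$ ends and is not its reverse, and let $B_{ff'}=0$ otherwise. For a set $F$ of undirected edges, let $\Sigma_F$ be diagonal, with the edge signs on $F$ and zeros elsewhere.

The next proof iterates a matrix Khintchine inequality, as in Haagerup and Pisier (1993). We use the following form (Tropp, 2012). For fixed $m\times m$ matrices $X_i$ and independent uniform signs $\xi_i$,
$$P\Big(\Big\|\sum\xi_iX_i\Big\|\ge y\Big)\le2m\exp\{-y^2/(2\nu)\},\qquad\nu=\max\Big\{\Big\|\sum X_iX_i'\Big\|,\Big\|\sum X_i'X_i\Big\|\Big\}.\tag{5}$$

**Lemma 3:** *Uniformly over fixed $F$ and $j\le2n$, $E\|(B\Sigma_F)^j\|\le N^{o(1)}q^{j/2}$.*

Proof: Put $b_j=q^{-j/2}\max_F\{E\|(B\Sigma_F)^j\|^5\}^{1/5}$. For $1\le j\le g/2$, write $j=i+i'+1$ with $|i-i'|\le1$.

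Let $R$ contain each edge of $F$ independently with probability $1/j$, and put $p=j^{-1}(1-1/j)^{j-1}\ge1/(3j)$. A walk of length $j$ has distinct edges, so
$$(B\Sigma_F)^j=p^{-1}E_R(P_1\Sigma_RP_2),\qquad P_1=(B\Sigma_{F\setminus R})^iB,\qquad P_2=(B\Sigma_{F\setminus R})^{i'}.$$
By the girth condition, $P_1$ and $P_2$ have entries in $\{0,\pm1\}$. The columns of $P_1$ have squared norm at most $q^{i+1}$, and the rows of $P_2$ have squared norm at most $q^{i'}$.

Condition on $R$ and on the signs outside it. Split $P_1\Sigma_RP_2$ into two sums of rank-one matrices, one for each orientation of the edges. Then (5) applies to each sum with
$$\nu\le\max\{q^{i'}\|P_1\|^2,\ q^{i+1}\|P_2\|^2\}.$$
It follows that $b_j\le Cj\sqrt{\log N}\max(b_i,b_{i'})$.

Since $b_0=1$, iteration gives $b_j\le(\log N)^{O(\log\log N)}=N^{o(1)}$. A power with $j\le2n$ is a product of five powers of order at most $g/2$, so Hölder's inequality finishes the proof. ∎

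Call a set $\mathcal D$ of directed edges *thin* if every directed edge ends at most $K_0$ walks of length $\ell$ that begin with an edge of $\mathcal D$. Let $(Y_j)_{ff'}$ be the sum of the signs of the walks of length $j$ in $G_0$ that begin with $f$ and end with the reverse of $f'$. The matrix $Y_j$ is symmetric.

**Lemma 4:** *Whp, simultaneously for all thin $\mathcal D$ and all $\ell<j\le L$, the principal submatrix of $Y_j$ on $\mathcal D$ has norm at most $N^{o(1)}\{q^{(j-\ell)/2}+q^{j-g}\}$.*

Proof: As in Bilu and Linial (2006), we reduce to *flat* unit vectors, whose nonzero entries have equal modulus. Sort the moduli of a unit vector and sum by parts. This writes it as a combination of flat unit vectors supported inside its support, with total coefficient $O(\sqrt{\log N})$.

Define $\|X\|_*$ as the maximum of $|x'Xy|$ over flat unit vectors $x,y$ such that $x$ has thin support and $\|y\|_0\le\|x\|_0$. Subsets of thin sets are thin and $Y_j$ is symmetric. So the norm to be bounded is at most $C\log N\,\|Y_j\|_*$.

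Let $R$ contain each edge of $G_0$ independently with probability $1/j$, and define $p$ as in Lemma 3. Let $X_R$ be the part of $Y_j$ contributed by walks whose $\ell$-th step, and no other step, lies in $R$. Only walks that repeat an edge contribute to $Y_j-p^{-1}E_RX_R$, each with a coefficient of modulus at most $3j$.

Such a walk contains a closed walk of some length $m>g$. By Lemma 2(a), at most
$$Cj^2\max_{m>g}q^{j-m}q^{m-g}=Cj^2q^{j-g}$$
of these walks have a given first edge, or a given last edge. Hence
$$\|Y_j-p^{-1}E_RX_R\|\le Cj^3q^{j-g}.$$

Now condition on $R$ and on the signs outside it. Put $Z=\|(B\Sigma_{R^c})^{j-\ell}\|$. For $x,y$ as above with $\|x\|_0=k$,
$$x'X_Ry=\sum_f(\Sigma_R)_{ff}\,h_f\,\tilde h_f.$$
Here $h_f$ collects the part of the walk before $f$, and $\tilde h_f$ the part after it. Thinness gives $|h_f|\le K_0/\sqrt k$, and $\|\tilde h\|\le Z$. So this is a sum of independent signs with variance at most $2K_0^2Z^2/k$.

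There are at most $(2dN+1)^{2k}$ such pairs $(x,y)$. Hoeffding's inequality and a union bound over these pairs and over $k$ give a conditional expectation of $\|X_R\|_*$ of at most $CZ\sqrt{\log N}$. Lemma 3 bounds $EZ$. The result follows from Jensen's and Markov's inequalities. ∎

The next two lemmas hold for every choice of signs.

**Lemma 5:** *Uniformly over vertex sets $H$ of $G_0$ with $|H|\le N^\alpha\log^2N$ and over $j\le L$,*
$$\|A_j(H)\|\le\|\bar A_j(H)\|\le N^{o(1)}q^{j/2}.$$

Proof: By Lemma 1, every subgraph of $H$ has $e\le(1+\eta)v$, where $\eta=O(1/n)$. Applying this to the level sets of a vector $x$ gives
$$\sum_{uv}\min(x_u^2,x_v^2)\le(1+\eta)\|x\|^2,$$
where the sum runs over the edges of $H$. Fix $r\in(0,1)$, and let $0\le z\le r/\sqrt q$. The inequality of arithmetic and geometric means gives
$$2z|x_ux_v|\le(r-z^2/r)\min(x_u^2,x_v^2)+(z^2/r)(x_u^2+x_v^2).$$
Writing $d_v$ for the degree of $v$ and summing over edges, we get
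$$x'\{I-z\bar A_1+z^2(D-I)\}x\ge\sum_vx_v^2\{1-r-z^2(d_v-1)(1/r-1)-\eta\}\ge\{(1-r)^2-\eta\}\|x\|^2.$$
The unsigned series in (2) has nonnegative coefficients, and its sum has no singularity on $[0,r/\sqrt q]$. By Pringsheim's theorem it converges at $r/\sqrt q$. Therefore $\|\bar A_j(H)\|\le2(1-r)^{-2}(\sqrt q/r)^j$ for large $N$. Since $r<1$ is arbitrary, the lemma follows. ∎

**Lemma 6:** *Uniformly over vertex sets $H_0$ of $G_0$ with $|H_0|\le N^\alpha\log^2N$,*
$$\sum_{j\le L}t^jA_j(H_0)\succeq-o(1)I.$$

Proof: Because $\alpha<c\vartheta$, we can fix $z\in(t,1)$ with $N^\alpha\log^2N\,(t/z)^L\to0$. Then fix $\delta\in(0,\delta_0)$ such that $z^\ell\le N^{-5\delta}$ for large $N$.

*Step 1: Nested sets.* Given $H_k$, consider a vertex $u\in H_k$ and a set $Z$ of at most $K_0$ vertices. Let $R(u,Z)$ be the set of endpoints of the walks in $H_k$ that start at $u$, avoid $Z$, and have length at most $\ell$.

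There are at most $(N+1)^{K_0+1}$ such sets. By random sampling, some $S\subset H_k$ with $|S|\le C|H_k|N^{-\delta}\log N$ meets all those of size at least $N^\delta$. Apply Lemma 2(b) to $S$ inside $H_k$, and call the result $H_{k+1}$. Then $|H_{k+1}|\le N^{-\delta/2}|H_k|$, so the sequence becomes empty after a bounded number of steps.

Put $O_k=H_k\setminus H_{k+1}$. For $u\in O_k$, let $Z$ consist of the endpoints of its approaches to $H_{k+1}$, inside $H_k$, of length at most $\ell$. Then $R(u,Z)$ misses $H_{k+1}$, and hence misses $S$. So it has fewer than $N^\delta$ elements. By Lemma 2(a),
$$u\text{ starts at most }K_0N^\delta\text{ walks in }O_k\text{ of length at most }\ell.\tag{6}$$

*Step 2: One layer.* Form a graph $F_k$ from $O_k$ by attaching a separate leaf for each edge from $O_k$ to $H_{k+1}$, keeping the sign of that edge. By (6), a vertex of $F_k$ starts at most $(CN^\delta)^{m+1}$ walks with length in $[m\ell,(m+1)\ell)$. So $\sum_jz^j\bar A_j(F_k)$ has row sums $O(N^\delta)$, and the terms with $j\ge\ell$ contribute $O(N^{-3\delta})$ to them.

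Let $P=\sum_{j\ge0}t^jA_j(F_k)$. By (2), the matrix $I-yA_1+y^2(D-I)$ for $F_k$ is nonsingular for $0\le y\le t$. It is therefore positive definite, and its norm is at most $2d$. Hence $P\succeq(1-t^2)I/(2d)$.

Partition $P$ according to $O_k$ (index $o$) and the attached leaves (index $\partial$). A nontrivial walk between leaves corresponds to an excursion from $H_{k+1}$, so it is longer than $\ell$. Thus $\|P_{\partial\partial}-I\|=O(N^{-3\delta})$, while $\|P_{o\partial}\|=O(N^\delta)$. It follows that
$$\Gamma_k:=P_{oo}-P_{o\partial}P_{\partial o}=[I,\,-P_{o\partial}]\,P\,[I,\,-P_{o\partial}]'-P_{o\partial}(P_{\partial\partial}-I)P_{\partial o}\succeq0$$
for large $N$.

*Step 3: A positive kernel.* Call a walk in $H_k$ *unimodal* if it contains no excursion from any $H_i$ with $i>k$. Give a walk of length $j$ the weight $t^j$ times its sign. Let $V_k$ be the matrix of total weights of the unimodal walks in $H_k$, of all lengths. Let $\Psi_k$ be the corresponding matrix for approaches to $H_{k+1}$ inside $H_k$, including those of length zero.

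A unimodal walk either stays in $O_k$, or consists of an approach, a unimodal walk in $H_{k+1}$, and a reversed approach. Such a concatenation backtracks only if its middle part has length zero and both approaches end with the same edge. These concatenations contribute $P_{o\partial}P_{\partial o}$. Hence
$$V_k=(\Gamma_k\oplus0)+\Psi_kV_{k+1}\Psi_k'.$$
Downward induction gives $V_0\succeq0$.

All these series converge absolutely. To see this, drop the signs and replace $t$ by $z$. By Lemma 2 and Step 2, the entries of $P_{oo}$ and the row sums of $\Psi_k$ are then at most $K_0+1$. The same decomposition, over a bounded number of layers, shows that the entries of $V_0$ are then bounded. In particular, the walks longer than $L$ contribute to the original $V_0$ a matrix of norm at most $C|H_0|(t/z)^L=o(1)$.

*Step 4: The other walks.* Take a walk in $H_0$ that is not unimodal. Choose the least $k$ for which it contains an excursion from $H_{k+1}$. This excursion lies in $H_k$, so it is longer than $\ell$. It therefore contains a walk of length $\ell-1$ in $O_k$.

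The unsigned matrix counting the non-unimodal walks of length $j$ is thus entrywise at most
$$\sum_k\sum_i\bar A_i(H_0)\,\bar A_{\ell-1}(O_k)\,\bar A_{j-\ell+1-i}(H_0).$$
By (6) and Lemma 5, its norm is at most $N^{\delta+o(1)}q^{(j-\ell)/2}$. Multiply by $t^j$ and sum over $j\le L$. By (4) the result is $o(1)$.

So $\sum_{j\le L}t^jA_j(H_0)$ is within $o(1)$ of $V_0$ in spectral norm, and $V_0\succeq0$. ∎

**Proof of Proposition 3 (contd.):** For (i), apply Lemma 2(b) in $G_0$ to the support of $x$, obtaining $H_0$. By Lemma 6, it suffices to show that the walks that leave $H_0$ contribute $o(1)$ to the norm of the submatrix of $M$ on $H_0$.

Let $\mathcal D$ be the set of directed edges leaving $H_0$. A walk of length $\ell$ that begins in $\mathcal D$ cannot return to $H_0$. Its reverse is therefore an approach, so $\mathcal D$ is thin.

A walk with both ends in $H_0$ that leaves $H_0$ splits uniquely into three parts:

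1. a walk of length $i$ in $H_0$;
2. a walk of length $j>\ell$ that begins with an edge of $\mathcal D$ and ends with the reverse of one;
3. a walk of length $i'$ in $H_0$.

Conversely, every such concatenation is non-backtracking. The matrix that sends an edge of $\mathcal D$ to its initial vertex has norm at most $\sqrt d$. By Lemmas 4 and 5, these walks contribute a matrix of norm at most
$$N^{o(1)}\sum_{i+j+i'\le L}t^{i+j+i'}q^{(i+i')/2}\{q^{(j-\ell)/2}+q^{j-g}\}\le N^{o(1)}\{t^Lq^{(L-\ell)/2}+t^Lq^{L-g}\}.$$
This is $o(1)$ by (4), which proves (i).

For (ii), let $F$ be the set of all edges of $G_0$. Then $\|A_j(G_0)\|\le d\,\|(B\Sigma_F)^{j-1}\|$ for $j\ge1$. Lemma 3 and Markov's inequality give $\|M\|\le N^{o(1)}(t\sqrt q)^L$ whp.

For (iii), Lemma 2(a) and (4) show that the walks longer than $g$ contribute $o(1)$ to each entry, and that at most $K_0$ other walks contribute. If a path of length $j$ joins the two vertices, every other walk between them is longer than $g-j$, so its weight is $o(1)$. This completes the proofs of Proposition 3 and Theorem 1. ∎

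## PROOF OF THEOREM 2

For the upper bound on $\kappa$ and $\gamma$, apply Proposition 2 with $W=I-\Omega$, $u(x)=x$, $a=K$ and $b=\sigma$. For $w$, apply it to $W/(1-\eta)$, use Proposition 1(b), and let $\eta\downarrow0$.

For the lower bound, take Model A with $d=\lceil4K^2/\sigma^2\rceil$ and $\rho=K/d$. If $dN$ is odd, use $N-1$ units and add one independent unit. Then $\rho>1/d$ and $2\rho\sqrt q<\sigma$, so $\Omega\in\mathcal C_N(K,\sigma)$ whp.

The function $y+q/y$ decreases on $(0,\sqrt q)$. It equals $1/\rho$ at $y=q^\theta$, and it exceeds $1/\rho$ at $y=K<\sqrt q$. Hence $q^\theta>K$. Since $q<4K^2/\sigma^2$,
$$\frac\theta{1-\theta}>\frac{\log K}{\log(q/K)}>\frac{\log K}{\log(4K/\sigma^2)}.$$
Theorem 1 gives the result. ∎

## PROOF OF THEOREM 3

Choose $\vartheta<\theta$ and $c<1/(1-\vartheta)$ with $\alpha<c\vartheta$, and take $Q$ from (3). Since $(1-2\vartheta)c<1-\alpha$,
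$$\|Q\|_F^2\le N\|Q\|^2\le N^{2-\alpha}$$
for large $N$. For $\varepsilon\sim N(0,\tilde\Omega)$, the statistic $\varepsilon'Q\varepsilon$ has mean $\operatorname{tr}(Q\tilde\Omega)$ and variance at most $2\|\tilde\Omega\|^2\|Q\|_F^2$. This variance is $o(N^2)$ in both cases.

By (3), the mean is at least $-o(N)$ in case (a) and at most $-N$ in case (b). Chebyshev's inequality completes the proof. ∎
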